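# A SHORT PROOF OF STABLE AND ROBUST RECOVERY WITH PARTIAL SUPPORT INFORMATION VIA WEIGHTED $\ell_p$ $(0<p\le 1)$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Wan proved that the restricted isometry condition $\delta_{tk}<1/(p\eta^{2/p-1}+1)$ guarantees stable and robust recovery of approximately $k$-sparse signals by weighted $\ell_p$ minimization. This paper gives a short, self-contained proof of their theorem with the same error constants. The usual decomposition of the error into many sparse vectors, and the quadratic identity that recombines them, are not needed. Instead, a single function that is concave along $2$-sparse directions is shown to attain its minimum at a sparse point, where polarization bounds it. The argument covers both noise settings and every $t>1$.

*Mathematics subject classification:* 94A12, 94A15.

*Key words:* Signal recovery, Weighted $\ell_p$ minimization, Restricted isometry property, Pipage rounding.

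## 1. Introduction

Compressed sensing seeks to reconstruct a nearly sparse signal $x\in\mathbb R^n$ from

$$y=Ax+z, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. Two standard noise sets are

$$\mathcal B^{\ell_2}(\epsilon)=\{z:\|z\|_2\le\epsilon\},\qquad \mathcal B^{DS}(\epsilon)=\{z:\|A^Tz\|_\infty\le\epsilon\}.$$

Given a support estimate $\tilde T\subseteq\{1,\dots,n\}$ and $w\in[0,1]$, put $\mathrm w_i=w$ on $\tilde T$ and $\mathrm w_i=1$ elsewhere. For $0<p\le1$, weighted $\ell_p$ minimization returns

$$\hat x\in\arg\min_{v\in\mathbb R^n}\{\|\mathrm w\circ v\|_p^p:\ y-Av\in\mathcal B\}, \tag{1.2}$$

where $\circ$ is the entrywise product.

**Definition 1.1 ([3]).** *The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2 \tag{1.3}$$

*whenever $v$ has at most $\lceil s\rceil$ nonzero entries.*

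For unweighted $\ell_1$ minimization, Cai and Zhang [2] obtained the condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$. Zhang and Li [16] found the sharp condition on $\delta_{2k}$ for $0<p\le1$, and Chen and Wan [4] and Wan [13] treated $1<t\le2$. Ge, Chen and Ng [9] incorporated support information for exactly sparse signals. Du and Wan [7] then proved the theorem considered here, which allows arbitrary signals. Higher orders are treated separately in [10, 14].

The established method writes the tail of $\hat x-x$ as a convex combination $\sum\lambda_iu_i$ of sparse vectors, with control of $\sum\lambda_i\|u_i\|_2^2$. It inserts these vectors into a parametrized identity containing all the terms $\|A(u_i-u_j)\|_2^2$, and then tunes the parameter. Sparse convex decompositions remain the basic tool in the recent papers [12, 17].

In this paper, that mechanism is replaced by Proposition 2.1. Its proof moves two coordinates at a time, a device taken from the pipage rounding of Ageev and Sviridenko [1]. The random counterpart of this device is pivotal sampling [6], which is used to sparsify vectors in [15]. The observation made here is that the upper bound in (1.3), on $2$-sparse vectors alone, supplies the concavity that rounding requires, with no loss in the constants.

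We retain from [2, 7] the separation of large and small tail entries. The test vector in (2.5) and the parameter $\lambda$ in Section 3 are read off from the final inequalities of [7]. The weights $\pi_i$ below are chosen to match the second-moment bound of [16]. No result of these papers is assumed.

Section 2 contains two lemmas and the key inequality. Section 3 states the recovery theorems, Section 4 proves them, and Section 5 concludes.

## 2. Preliminaries

The vector $v_\Gamma$ agrees with $v$ on $\Gamma$ and vanishes elsewhere. The vector $v_{\max(k)}$ keeps $k$ entries of $v$ of largest modulus, and $v_{-\max(k)}=v-v_{\max(k)}$. The coordinate vectors are denoted by $e_i$.

Throughout, $1\le k\le n$ is an integer, $t>1$, $\delta=\delta_{tk}$, and

$$T_0=\operatorname{supp}(x_{\max(k)}),\qquad |\tilde T|=\rho k,\qquad |T_0\cap\tilde T|=\alpha\rho k,\qquad \alpha\in[\tfrac12,1].$$

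The symmetric difference $U=T_0\triangle\tilde T$ then satisfies $|U|\le(1+\rho-2\alpha\rho)k\le k$. Put

$$\sigma=\Big[w^p+(1-w^p)(1+\rho-2\alpha\rho)^{\frac{2-p}2}\Big]^{\frac2{2-p}},\qquad \nu=\sigma^{\frac1p-\frac12}\in[w,1],$$

$$\mu=\big(2/k^{1-\frac p2}\big)^{\frac1p},\qquad E=\|\mathrm w\circ x_{-\max(k)}\|_p .$$

The tail of a vector $h$ will be measured by

$$R=k^{\frac12-\frac1p}\|h_{-\max(k)}\|_p .$$

The first lemma is the standard consequence of minimality [8, 11].

**Lemma 2.1.** *If $\|\mathrm w\circ\hat x\|_p\le\|\mathrm w\circ x\|_p$, then $h=\hat x-x$ satisfies*

$$R^p\le\nu^p\|h_{\max(k)}\|_2^p+\mu^pE^p. \tag{2.1}$$

*Proof.* Use $|\hat x_i|^p\ge|x_i|^p-|h_i|^p$ on $T_0$ and $|\hat x_i|^p\ge|h_i|^p-|x_i|^p$ off $T_0$. This gives $\|\mathrm w\circ h_{T_0^c}\|_p^p\le\|\mathrm w\circ h_{T_0}\|_p^p+2E^p$. Adding $(1-w^p)\|h_{\tilde T\setminus T_0}\|_p^p$ to both sides, we get

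$$\|h_{-\max(k)}\|_p^p\le\|h_{T_0^c}\|_p^p\le w^p\|h_{T_0}\|_p^p+(1-w^p)\|h_U\|_p^p+2E^p.$$

By Hölder's inequality, $\|h_\Gamma\|_p^p\le|\Gamma|^{1-p/2}\|h_{\max(k)}\|_2^p$ whenever $|\Gamma|\le k$. Apply this to $T_0$ and $U$, and divide by $k^{1-p/2}$. □

The second lemma is the rounding principle of [1].

**Lemma 2.2.** *Let $J$ be a finite set and $r\ge0$ an integer. Let $f:\mathbb R^J\to\mathbb R$ be continuous, and concave on every line with a $2$-sparse direction. Then the minimum of $f$ over $P=\{\theta\in[0,1]^J:\sum\theta_i\le r\}$ is attained at a point of $\{0,1\}^J$.*

*Proof.* Choose a minimizer $\theta$ of largest Euclidean norm. If two coordinates $\theta_i,\theta_j$ lie in $(0,1)$, let $d$ be a small nonzero multiple of $e_i-e_j$. If only $\theta_i$ does, then the sum constraint is slack, and we let $d$ be a small nonzero multiple of $e_i$. In either case $\theta\pm d\in P$. By concavity both points are minimizers, and one has larger norm than $\theta$, a contradiction. □

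We also use polarization. If $v$ and $v'$ are supported in a common set of size at most $\lceil tk\rceil$, then (1.3), applied to $v+v'$ and $v-v'$, gives

$$\langle Av,Av'\rangle\ge\langle v,v'\rangle-\tfrac\delta2\big(\|v\|_2^2+\|v'\|_2^2\big). \tag{2.2}$$

For a real number $\kappa$, write

$$\gamma=\kappa-\frac\delta2(\kappa^2+1),\qquad K=\frac p2(1+\delta)\left[\frac{(2-p)\delta}{(t-1)(1+\delta)}\right]^{\frac2p-1}. \tag{2.3}$$

**Proposition 2.1.** *Every $h\in\mathbb R^n$ splits as $h=a+b$, where $a=h_S$, $b=h_{S^c}$ and*

$$|S|\le tk,\qquad \|a\|_2\ge\|h_{\max(k)}\|_2, \tag{2.4}$$

*in such a way that*

$$\gamma\|a\|_2^2\le Q+KR^2,\qquad\text{where}\quad Q=\langle A(\kappa a+(1-p)b),Ah\rangle. \tag{2.5}$$

*Proof.* Put $\tau=\|h_{-\max(k)}\|_p^p/((t-1)k)$. Let $S$ consist of the $k$ indices defining $h_{\max(k)}$ and all further indices with $|h_i|^p>\tau$. For $i\in J:=\operatorname{supp}(b)$, put $\pi_i=|b_i|^p/\tau\in(0,1]$. (If $\tau=0$, then $|S|=k$ and $J$ is empty.) The choice of $\tau$ gives

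$$|S|+\sum_{i\in J}\pi_i\le k+(t-1)k=tk.$$

Thus (2.4) holds, and $\pi$ lies in the polytope $P$ of Lemma 2.2 with $r=\lceil tk\rceil-|S|$.

Write $q=1-p$. For $\theta\in\mathbb R^J$, let $u=\sum_{i\in J}\theta_i(b_i/\pi_i)e_i$ and

$$f(\theta)=\langle A(\kappa a+qu),A(a+u)\rangle-q(1+\delta)\|u\|_2^2+\frac\delta2(1+q)^2\sum_{i\in J}\theta_i\frac{b_i^2}{\pi_i^2}.$$

The quadratic part of this polynomial is $q\big(\|Au\|_2^2-(1+\delta)\|u\|_2^2\big)$. It is nonpositive for $2$-sparse $\theta$, because $\lceil tk\rceil\ge2$. So Lemma 2.2 applies to $f$.

At a point of $P\cap\{0,1\}^J$, the last sum in $f$ equals $\|u\|_2^2$. Moreover, $a$ and $u$ have disjoint supports of total size at most $\lceil tk\rceil$. Hence (2.2) gives

$$f(\theta)\ge\gamma\|a\|_2^2+\Big[q-\frac\delta2(q^2+1)-q(1+\delta)+\frac\delta2(1+q)^2\Big]\|u\|_2^2=\gamma\|a\|_2^2 .$$

By Lemma 2.2 the same bound holds at $\theta=\pi$, where $u=b$. With $c=(2-p)\delta\tau/(1+\delta)$, it reads

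$$\gamma\|a\|_2^2\le Q+\frac{1+\delta}2\sum_{i\in J}|b_i|^p\Big[(2-p)\,c\,|b_i|^{2-2p}-(2-2p)|b_i|^{2-p}\Big].$$

Each bracket is at most $pc^{2/p-1}$, by the arithmetic–geometric mean inequality for $c^{2/p-1}$ and $|b_i|^{2-p}$ with weights $\frac p{2-p}$ and $\frac{2-2p}{2-p}$. The last term is therefore at most $\frac p2(1+\delta)c^{2/p-1}\|h_{-\max(k)}\|_p^p=KR^2$. □

## 3. Main Results

The function $\varphi(s)=ps^{2/p}+2s$ increases from $0$ to $\infty$ on $[0,\infty)$. Let $\eta\ge0$ be the unique solution of

$$\varphi(\eta)=\frac{(2-p)\sigma}{t-1}. \tag{3.1}$$

The recovery condition is

$$\delta_{tk}<\delta(p,t,\sigma):=\frac1{p\eta^{\frac2p-1}+1}. \tag{3.2}$$

From now on, take $\kappa=1/\delta(p,t,\sigma)\ge1$ in (2.3), and put

$$\beta=\gamma-K\nu^2,\qquad B=(\kappa-1+p)\sqrt{1+\delta}.$$

We shall see that (3.2) implies $\beta>0$. Let $\lambda\in(0,1)$ be arbitrary if $\sigma\delta\ne0$, and let $\lambda=1$ if $\sigma\delta=0$. Define

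$$D_1=\frac{B+\sqrt{B^2+4\lambda(1-p)\beta}}{2\lambda\beta},\qquad
D_2=\begin{cases}\dfrac\mu\nu\left[\Big(1+\dfrac{(1-\lambda)\beta}{K\nu^2}\Big)^{\frac p2}-1\right]^{-\frac1p},&\sigma\delta\ne0,\\[3mm] \mu\sqrt{K/\beta},&\sigma\delta=0.\end{cases} \tag{3.3}$$

The main theorem concerns $\ell_2$ bounded noise.

**Theorem 3.1.** *In (1.1), let $\|z\|_2\le\epsilon\le\varepsilon$, and let $\hat x$ solve (1.2) with $\mathcal B=\mathcal B^{\ell_2}(\varepsilon)$. If (3.2) holds for some $t>1$, then*

$$\|\hat x-x\|_2\le C_1(\varepsilon+\epsilon)+C_2\|\mathrm w\circ x_{-\max(k)}\|_p, \tag{3.4}$$

*where*

$$C_1=\sqrt{1+2^{\frac2p-2}}\,D_1,\qquad C_2=\sqrt{D_2^2+2^{\frac2p-2}(D_2+\mu)^2}.$$

*If in addition $t\in[1+\frac{2-p}{2+p}\sigma,2]$, then, with $g=\sqrt{1+w^2/(t-1)}$,*

$$\frac{(1-p)\sigma}{t-1}\le\eta\le\min\Big\{1,\Big(1-\frac{gp}{g+1}\Big)\frac\sigma{t-1}\Big\}. \tag{3.5}$$

**Remark 3.1.** This contains [7, Theorem 3.1] with identical constants in all three of its cases. Our $\beta$ is the quantity $\beta(p,t,\sigma)$ of [7, (3.6)].

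1. If $\sigma\delta\ne0$, then (3.3) is [7, (3.5)].
2. If $\sigma=0$, then $\kappa=1$ and $\beta=1-\delta$, and (3.3) is [7, (3.7)].
3. If $\delta=0$, then $K=0$ and $\beta=\kappa$, so $D_1=1$ and $D_2=0$.

The requirement $t>1$ is implicit in [7], since (3.1) is undefined at $t=1$.

The same proof gives the two companion results [7, Theorems 3.2 and 3.3], again with their constants.

**Theorem 3.2.** *Let $z=0$, let $\hat x$ solve (1.2) with $\mathcal B=\{0\}$, and assume (3.2) for some $t>1$. Let $D_4$ be $D_2$ evaluated at $\lambda=0$. Then*

$$\|\hat x-x\|_2\le\sqrt{D_4^2+(D_4^p+\mu^p)^{2/p}}\;\|\mathrm w\circ x_{-\max(k)}\|_p .$$

**Theorem 3.3.** *Let $\|A^Tz\|_\infty\le\epsilon\le\varepsilon$, let $\hat x$ solve (1.2) with $\mathcal B=\mathcal B^{DS}(\varepsilon)$, and assume (3.2) for some $t>1$. Put*

$$L=(1-p)\big(1+2^{\frac1p-1}\big)+(\kappa-1+p)\sqrt t,\qquad D'=(1-p)2^{\frac1p-1}\mu/L.$$

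*Then (3.4) holds with $D_1$ and $D_2$ replaced by*

$$D_5=\frac{L\sqrt k}{\lambda\beta},\qquad D_6=\begin{cases}\max\{D',D_2\},&\sigma\delta\ne0,\\ D'+D_2,&\sigma\delta=0.\end{cases}$$

**Remark 3.2.** In [7], the hypothesis $t\le2$ makes the differences $u_i-u_j$ of $(t-1)k$-sparse vectors sparse enough for (1.3). Here their role is played by $2$-sparse directions, so that hypothesis disappears from the error bounds. Nonintegral $tk$ also needs no separate treatment.

## 4. Proofs of the Main Results

In each theorem $x$ is feasible for (1.2), so Lemma 2.1 applies to $h=\hat x-x$. Split $h=a+b$ by Proposition 2.1, and write $X=\|a\|_2$ and $\xi=\varepsilon+\epsilon$. Then

$$(\beta+K\nu^2)X^2\le Q+KR^2,\qquad R^p\le\nu^pX^p+\mu^pE^p, \tag{4.1}$$

where

$$Q=(\kappa-1+p)\langle Aa,Ah\rangle+(1-p)\|Ah\|_2^2. \tag{4.2}$$

### 4.1. Proof of Theorem 3.1

**(i) Positivity of $\beta$.** As a function of $\delta\ge0$, the quantity $\beta=\gamma-K\nu^2$ is strictly decreasing. Equation (3.1) says that $(2-p)\sigma/(t-1)=(\kappa+1)\eta$. Hence, at $\delta=1/\kappa$,

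$$K\nu^2=\frac p2\Big(1+\frac1\kappa\Big)\eta^{\frac2p-1}=\frac{\kappa^2-1}{2\kappa}=\gamma.$$

Thus $\beta>0$ under (3.2).

**(ii) The noise term.** We have $\|Ah\|_2\le\xi$ and $\|Aa\|_2\le\sqrt{1+\delta}\,X$, so $Q\le B\xi X+(1-p)\xi^2$. By (3.3), $B+(1-p)/D_1=\lambda\beta D_1$. Therefore, with $Y=D_1\xi$,

$$Q\le\lambda\beta XY\quad\text{if } X>Y. \tag{4.3}$$

**(iii) The large entries.** We claim that (4.1) and (4.3) imply

$$X\le\max\{Y,D_2E\}\quad\text{if }\sigma\delta\ne0,\qquad X\le Y+D_2E\quad\text{if }\sigma\delta=0. \tag{4.4}$$

We may assume $X>Y$. If $\sigma\delta\ne0$, insert $Q\le\lambda\beta X^2$ into (4.1), divide by $K$, and raise to the power $p/2$. This gives

$$\Big(\nu^2+\frac{(1-\lambda)\beta}K\Big)^{\frac p2}X^p\le R^p\le\nu^pX^p+\mu^pE^p,$$

that is, $X\le D_2E$. If $\sigma\delta=0$, then $\lambda=1$ and either $K=0$ or $\nu=0$. In this case (4.1) and (4.3) give

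$$\beta(X-Y)^2\le\beta X(X-Y)\le K\mu^2E^2,$$

so $X\le Y+D_2E$.

**(iv) The whole error.** Put

$$M=(X^p+\mu^pE^p)^{1/p}\le2^{\frac1p-1}(X+\mu E).$$

Then $R\le M$, and every entry of $h_{-\max(k)}$ has modulus at most $X/\sqrt k\le M/\sqrt k$. Consequently,

$$\|h_{-\max(k)}\|_j^j\le(M/\sqrt k)^{j-p}\,k^{1-\frac p2}M^p=k^{1-\frac j2}M^j\qquad(j=1,2). \tag{4.5}$$

Taking $j=2$, we obtain

$$\|h\|_2^2\le X^2+M^2\le X^2+2^{\frac2p-2}(X+\mu E)^2. \tag{4.6}$$

By (4.4), $X\le D_1\xi+D_2E$. The triangle inequality in $\mathbb R^2$ now gives (3.4).

**(v) The location of $\eta$.** This step is independent of the error bound. Let $\Theta=\sigma/(t-1)$, with $t$ in the stated interval. Then $\varphi(\eta)=(2-p)\Theta\le2+p=\varphi(1)$, so $\eta\le1$. It follows that $\varphi(\eta)\le(2+p)\eta$, whence $\eta\ge\frac{2-p}{2+p}\Theta\ge(1-p)\Theta$.

As in [7], test the point $\eta_0=(1-\frac{gp}{g+1})\Theta$. Bernoulli's inequality gives $(1-\frac{gp}{g+1})^{1/p}\ge\frac1{g+1}$. Since $\nu\ge w$ and $t-1\le1$, we also have $\Theta^{2/p-1}\ge w^2/(t-1)=g^2-1$. Hence

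$$\varphi(\eta_0)\ge\Big(p\,\frac{g-1}{g+1}+2-\frac{2gp}{g+1}\Big)\Theta=(2-p)\Theta=\varphi(\eta).$$

Thus $\eta\le\eta_0$, which proves (3.5). □

### 4.2. Proof of Theorem 3.2

Here $Ah=0$, so $Q=0$ and (4.3) holds with $Y=0$. When $\sigma\delta\ne0$, step (iii) is then valid with $\lambda=0$. In all cases $X\le D_4E$, and the first inequality of (4.6) finishes the proof. □

### 4.3. Proof of Theorem 3.3

Only step (ii) changes. We have $\|A^TAh\|_\infty\le\xi$ and $\|a\|_1\le\sqrt{tk}\,X$, while (4.5) with $j=1$ gives $\|h\|_1\le\sqrt k\,(X+M)$. By (4.2),

$$Q\le\xi\big[(\kappa-1+p)\|a\|_1+(1-p)\|h\|_1\big]\le\lambda\beta D_5\xi\,(X+D'E).$$

Put $Y=D_5\xi+D'E$. If $X>Y$, then $D_5\xi\le X$, and the right side is at most $\lambda\beta XY$. So (4.3) holds, and (4.4) gives $X\le D_5\xi+D_6E$. The result follows from (4.6). □

## 5. Conclusions

The recovery theorems of Du and Wan follow from the standard minimality estimate and the single inequality (2.5). That inequality comes from polarization on sparse vectors, and concavity in two coordinates carries it to all vectors. The resulting proof needs no sparse convex decomposition and no recombination identity. It preserves the error constants of the three theorems in [7] and applies to every $t>1$.
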